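# ScaleAC: An Actor–Critic Algorithm with the Optimal Convergence Exponent in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a first-order stationary deterministic policy and its critic can be learned for an unknown nonlinear diffusion. With exact critic features, the AdvG algorithm has joint squared error $O(T^{-2/5})$, where $T$ is the expected total trajectory time. We determine the optimal exponent under the same assumptions. It depends only on the action dimension $d$: it is $2/3$ for $d\le3$, $3/5$ for $d=4$, and $4(d+9)/(9(d+6))$ for $d\ge5$. Our model-free algorithm, ScaleAC, evaluates a whole neighborhood of policies from one batch and searches over shrinking neighborhoods. It also allows inexact features. Lower bounds with matching exponents hold for every adaptive learner, even one that observes continuous paths.

## 1 Introduction

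In continuous-time reinforcement learning, the effect of an action must be separated from diffusion noise. The advantage rate measures this effect (Jia & Zhou, 2023), and its action derivative determines the deterministic policy gradient (Cheng et al., 2025). The AdvG paper (Anonymous, 2027) proves that an actor and a linear critic can be learned together with squared error $O(T^{-2/5})$, plus a feature-approximation term. We know of no faster guarantee under its assumptions. That paper also shows that estimating the gradient at a single policy has minimax risk $\Theta(T^{-2/3})$.

Two questions remain. Can joint learning be faster than $T^{-2/5}$? Is finding a stationary policy statistically harder than estimating one gradient?

**The convergence challenge.** Gradient ascent takes many short steps, and AdvG collects a fresh batch for each. Reusing a batch requires extrapolating to other policies. The return is only assumed to have a Lipschitz gradient, so higher-order expansions in the actor parameter are unavailable.

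**The statistical-efficiency challenge.** A two-point comparison gives only $T^{-2/3}$. A stronger lower bound must force the learner to solve many estimation problems, although all unknown functions act on just $d$ action coordinates.

**Our approach and contributions.** We extrapolate the critic equation in the action variable, in which the dynamics have three derivatives. Define

$$
\alpha=\alpha(d)=\begin{cases}2/3,&d\le3,\\ 3/5,&d=4,\\ \dfrac{4(d+9)}{9(d+6)},&d\ge5.\end{cases}\tag{1}
$$

Note that $\alpha(d)>4/9>2/5$ for every $d$.

*Local return estimation.* One batch estimates return differences throughout a ball of actors. The error caused by inexact features is proportional to the radius of the ball (Theorem 4.1).

*Faster joint convergence.* ScaleAC has joint error $\widetilde O(T^{-\alpha})$ with exact features, for any fixed state and actor dimensions (Theorem 4.2). No gradient-dominance condition is needed. With inexact features, the approximation term has the same order as that of AdvG.

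*Minimax optimality.* No larger exponent holds under these assumptions (Theorem 5.1). Thus, in the worst case, joint learning has the exponent of single-gradient estimation exactly when $d\le3$.

## 2 Problem Formulation

**Control objective.** The state follows

$$
dX_t=b(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dW_t,\qquad X_0\sim\nu_0,\quad A_t\in\mathbb R^d .
$$

The coefficients $b,\sigma$ and the reward $r$ are unknown. The actors $\mu_\phi$ are indexed by a compact convex set $\Phi\subset\mathbb R^{d_\phi}$. With discount $\beta>0$ and generator $\mathcal L^a$, write

$$
V^\phi(x)=\mathbb E_x\!\int_0^\infty\! e^{-\beta t}r(X_t,\mu_\phi(X_t))\,dt,\qquad J(\phi)=\nu_0V^\phi,
$$

$$
q^\phi(x,a)=r(x,a)+(\mathcal L^a-\beta)V^\phi(x),\qquad g^\phi(x)=\nabla_aq^\phi(x,\mu_\phi(x)).
$$

**Linear critic.** Known features $f,\mathsf C$ approximate $V^\phi$ by $f^\top\theta$ and $g^\phi$ by $\mathsf C^\top\omega$. The coefficients $z=(\theta,\omega)$ lie in a compact convex set $\mathcal Z$. Reference coefficients $\tilde z_\phi$ have approximation errors $e_V,e_Q$, specified in Assumption A.4. The features are *exact* if $e_V=e_Q=0$.

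**Physical trajectory budget.** The learner may reset to $\nu_0$, and its trajectories must have expected total duration at most $T$. Our algorithm holds each action for a *cell* of length $h$. A *window* consists of $L$ cells and has fixed duration $\delta=Lh$. Put $\gamma=e^{-\beta h}$, $\Gamma=e^{-\beta\delta}$ and $w(x)=1+\|x\|^2$. From cell $i$ we record

$$
Y_i=\big(h\,r(X_i,A_i),\ \gamma f(X_{i+1})-f(X_i)\big).
$$

Let $\rho_{\phi,h}$ be the state law after following $\mu_\phi$ for $G$ cells, where $\Pr(G=j)=(1-\gamma)\gamma^j$. An *AdvG window* starts from $\rho_{\phi,h}$ and uses $A_i=\mu_\phi(X_i)+U_i$, with independent $U_i\sim N(0,\sigma_e^2I)$.

**Joint error.** Fix $\lambda>0$ and set $\mathcal G_\lambda(\phi)=\lambda^{-1}\{\Pi_\Phi(\phi+\lambda\nabla J(\phi))-\phi\}$. We measure an output $(\hat\phi,\hat z)$ by

$$
\mathcal R=\mathbb E\big[\|\mathcal G_\lambda(\hat\phi)\|^2+\|\hat z-\tilde z_{\hat\phi}\|^2\big].\tag{2}
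$$

Theorem 4.2 of the AdvG paper, applied to a uniformly chosen iterate, gives $\mathcal R\le C\{T^{-2/5}+(e_V+e_Q)^2\}$. It is stated using the root $z^*_\phi$ of AdvG's critic equation. Theorem B.1 there shows $\|z^*_\phi-\tilde z_\phi\|\le C(e_V+e_Q+\sigma_e^2+h)$, so the two targets are interchangeable in both its bound and ours.

## 3 ScaleAC: A Multiscale Algorithm for Actor–Critic Learning

**Exploration at a prescribed radius.** Fix a center $\phi$, a radius $\ell$ and an accuracy $\varepsilon$. Set

$$
s=\max\{\ell,\sqrt\varepsilon\},\quad \tau=(\varepsilon/s^2)^{1/3},\quad n=\lceil\tau^{-d}(\varepsilon s)^{-2}\rceil,\quad L=\lceil\delta/(\varepsilon\ell)\rceil.\tag{3}
$$

The assumptions give a constant $C_\mu$ with $\|\mu_\psi-\mu_\phi\|\le C_\mu\min\{\|\psi-\phi\|w,\sqrt w\}$ pointwise. Put $R=C_\mu\min\{sw,\sqrt w\}$.

Each trajectory starts at $X_{\rm in}\sim\nu_0$ and follows $\mu_\phi$ for $GL$ cells, where now $\Pr(G=j)=(1-\Gamma)\Gamma^j$. It then runs one window $X_0,\dots,X_L$ with

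$$
A_i=\mu_\phi(X_i)+R(X_i)U_i,\qquad U_i\ \text{independent and uniform on }[-2,2]^d .
$$

**Evaluating nearby policies.** Choose a smooth kernel $\mathsf k$ supported in $[-1,1]^d$, with integral one and vanishing moments of degrees one and two. For $\psi\in\Phi$ with $\|\psi-\phi\|\le\ell$, define

$$
W_{\psi,i}=\Big(\frac4\tau\Big)^d\mathsf k\Big(\frac{A_i-\mu_\psi(X_i)}{\tau R(X_i)}\Big),\qquad
Z_\psi=\begin{pmatrix}0&f(X_{\rm in})^\top\\0&0\end{pmatrix}+\frac1{1-\Gamma}\sum_{i<L}\gamma^iW_{\psi,i}\binom1{f(X_i)}Y_i^\top .
$$

As in AdvG's cell pairing, each weight multiplies only the increment from its own cell. For a matrix with this block structure, put

$$
\theta(M)=-M_{22}^{-1}M_{21},\qquad \mathsf J(M)=M_{11}+M_{12}\theta(M),
$$

and set both to zero if $M_{22}$ is singular. The first expression solves a temporal-difference equation. The second adds the mean residual to the fitted initial value.

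Below, $\operatorname{MoM}$ is the entrywise median of $\Lambda$ group means.

> **Algorithm 1: Model$(\phi,\ell,\varepsilon)$**
>
> 1. Collect $\Lambda$ groups of $n$ fresh trajectories.
> 2. For each requested $\psi$, set $\widehat M_\psi=\operatorname{MoM}(Z_\phi)+\operatorname{MoM}(Z_\psi-Z_\phi)$.
> 3. Return $\hat\theta_\psi=\theta(\widehat M_\psi)$ and $\hat J(\psi)=\mathsf J(\widehat M_\psi)$.

The requested points form a prespecified $\varepsilon\ell$-net of $\Phi\cap B(\phi,\ell)$. The net contains $\phi$ and has at most $C\varepsilon^{-d_\phi}$ points. The constant $\ell_0$ below comes from Theorem 4.1.

> **Algorithm 2: ScaleAC**
>
> 1. **Global start.** Cover $\Phi$ by finitely many balls of radius $\ell_0$ centered in $\Phi$. Call Model$(\cdot,\ell_0,\Delta)$ at each center, and select the net point with the largest estimated return.
> 2. **Stages $j=1,\dots,S$.** Let $\phi_0$ be the currently selected point. For $k<m_j$, call Model$(\phi_k,\ell_j,\varepsilon)$, let $\phi_{k+1}$ maximize $\hat J$ on its net, and record $\hat G_k=\hat J(\phi_{k+1})-\hat J(\phi_k)$. Then select the $\phi_k$ with the smallest $\hat G_k$.
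> 3. **Critic.** At the last selected point $\hat\phi$, obtain $\hat\theta$ from Model$(\hat\phi,\sqrt\varepsilon,\varepsilon)$. Collect $\Lambda$ groups of $\lceil\varepsilon^{-3}\rceil$ AdvG windows with $\sigma_e^2=\varepsilon$ and $h\le\varepsilon^{3/2}$. Compute
> $$\widehat\Sigma_1=\operatorname{MoM}\Big(\frac h\delta\sum_{i<L}\gamma^i\mathsf C(X_i)\mathsf C(X_i)^\top\Big),\qquad \widehat\Sigma_2=\operatorname{MoM}\Big(\frac1{\delta\varepsilon}\sum_{i<L}\gamma^i\mathsf C(X_i)U_iY_i^\top\Big).$$
> Set $\hat\omega=\widehat\Sigma_1^{-1}\widehat\Sigma_2\binom1{\hat\theta}$, or zero if the inverse does not exist. Return $\hat\phi$ and $\hat z=\Pi_{\mathcal Z}(\hat\theta,\hat\omega)$.

**Schedule.** Let $\Delta=\varepsilon^\kappa$ with $\kappa=\min\{1,27/(2d+18)\}$.

- For $d\le4$, choose $S$ and take $m_j=m=\lceil\varepsilon^{-1/S}\rceil$ and $\ell_j=\ell_0m^{-j}$.
- For $d\ge5$, take $S=2$, $\ell_1=\sqrt\varepsilon$, $m_1=\lceil\Delta\varepsilon^{-3/2}\rceil$, $m_2=\lceil\varepsilon^{-1/2}\rceil$ and $\ell_2=\ell_1/m_2$.

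Direct calculation gives

$$
\Delta^{-2-d/3}=\varepsilon^{-2/\alpha}\quad(d\ge4),\qquad \Delta\varepsilon^{-9/2}=\varepsilon^{-2/\alpha}\quad(d\ge5).\tag{4}
$$

## 4 Convergence Analysis

Assumptions A.1–A.4 are those of AdvG, with its boundary-margin and policy-dependence conditions removed. Constants may depend on the fixed dimensions and bounds. The learner need not know $e_V$ or $e_Q$.

**Theorem 4.1 (Local return estimation).** *Under Assumptions A.1–A.4, there are $\ell_0\in(0,1]$ and $C$ with the following property. Let $\ell\le\ell_0$, $\varepsilon\le\ell_0^2$ and $\psi\in\Phi\cap B(\phi,\ell)$. With probability at least $1-Ce^{-\Lambda/8}$, Algorithm 1 satisfies*

$$
|\hat J(\psi)-J(\psi)|+\|\hat\theta_\psi-\tilde\theta_\psi\|\le C(\varepsilon+e_V),\tag{5}
$$

$$
\big|\hat J(\psi)-\hat J(\phi)-\{J(\psi)-J(\phi)\}\big|\le C\ell(\varepsilon+e_V).\tag{6}
$$

The factor $\ell$ in (6) lets us detect slopes of order $\varepsilon+e_V$ at every radius.

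**Theorem 4.2 (Joint actor and critic convergence).** *Under Assumptions A.1–A.4 and for all large $T$, Algorithm 2 can be tuned to use expected trajectory time at most $T$ and satisfy the following bounds.*

*(i) If $d\ge5$, then*
$$\mathcal R\le C\{(\log T/T)^{\alpha}+(e_V+e_Q)^2\}.$$

*(ii) If $d\le4$ and $e_V=0$, then*
$$\mathcal R\le C\{T^{-\alpha}\log^4T+e_Q^2\}.$$

*(iii) If $d\le4$ and $\eta>0$ is fixed, then*
$$\mathcal R\le C_\eta\{T^{-\alpha+\eta}+(e_V+e_Q)^2\}.$$

*In each case, the bound on $\mathbb E\|\mathcal G_\lambda(\hat\phi)\|^2$ holds with $e_Q$ deleted.*

The three regimes in (1) come from the cost of a call, which is of order $\Lambda\varepsilon^{-3}(s^2/\varepsilon)^{d/3-1}$. For $d\le3$, enlarging the neighborhood does not increase this cost. For $\ell\ge\sqrt\varepsilon$, the cost per unit of distance traveled scales as $\ell^{2d/3-3}$. Long steps are therefore preferable for $d=4$, and short steps for $d\ge5$. Appendices A and B contain the proofs.

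## 5 Minimax Optimality of Joint Learning

A *fixed exact-feature class* is a set of models satisfying Assumptions A.1–A.4 with $e_V=e_Q=0$. Its bounds and known data $(\nu_0,\Phi,\mu,f,\mathsf C)$ are common to all models and independent of $T$. A learner $\mathsf A$ may observe continuous paths and choose actions, resets and stopping times adaptively. Its expected trajectory time must be at most $T$ in every model.

**Theorem 5.1 (Minimax exponent).** *For every $d\ge1$ and $\eta>0$, there is a fixed exact-feature class $\mathfrak M$ with action dimension $d$ such that, for all large $T$,*

$$
\inf_{\mathsf A}\sup_{M\in\mathfrak M}\mathbb E_M\|\mathcal G_\lambda(\hat\phi_{\mathsf A})\|^2\ge T^{-\alpha(d)-\eta}.
$$

*For $d\le3$, the right side can be replaced by $cT^{-2/3}$. These classes also satisfy the two AdvG conditions that we removed.*

For $d\le3$, this follows from a version of AdvG's two-point family. For $d\ge4$, Appendix C constructs a return whose nearly stationary points all reveal a hidden vector. Recovering that vector requires solving a tree of smaller estimation problems. The actor dimension and number of features in this construction depend on $\eta$, but not on $T$.

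## 6 Conclusion

Formula (1) is the optimal worst-case exponent for joint actor–critic learning under AdvG's assumptions. The result concerns physical interaction, and it uses a different algorithm from AdvG. ScaleAC's net searches take time polynomial in $T$ with degree depending on $d_\phi$, and its constants can be exponential in $d_\phi$. We report no experiments. Attaining these exponents with inexpensive incremental updates remains open.

## Statement on AI Use

A language model developed the proofs and wrote this paper.

## A Regularity and Accuracy of the Local Critic

For $j\ge2$, let

$$
\|v\|_{C^j_w}=\sup_x\Big\{\frac{|v|}{w}+\frac{\|\nabla v\|}{\sqrt w}+\sum_{k=2}^j\|\nabla^kv\|\Big\}.
$$

All bounds below are uniform in $\phi$ and in sufficiently small $h,\sigma_e$.

**Assumption A.1 (Dynamics).** The functions $b,\sigma$ are $C^3$. Their values at the origin and their derivatives of orders one to three are bounded by $C$. Under each actor, with continuous or held actions, $\sup_t\mathbb E_{\nu_0}\|X_t\|^{16}\le C$.

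**Assumption A.2 (Reward, actor and features).** The actor is $C^2$ in $x$ and $C^1$ in $\phi$, with $\mu_\phi(0)$, $\partial_x\mu_\phi$ and $\partial_x^2\mu_\phi$ bounded. Also $\|f\|_{C^2_w}\le C$ and $\|\mathsf C\|+\|\partial_\phi\mu_\phi\|\le Cw$. The reward is $C^2$, with quadratic growth, linearly growing gradient and bounded Hessian. Its derivative $\partial_a^3r$ is continuous and bounded.

**Assumption A.3 (Value).** We have $q^\phi(x,\mu_\phi(x))=0$. The value is $C^1$ in $\phi$, with $\|V^\phi\|_{C^4_w}+\|\nabla_\phi V^\phi\|_{C^4_w}\le C$. The gradient $\nabla J$ is $L_J$-Lipschitz.

**Assumption A.4 (Coverage and approximation).** In an AdvG window,

$$
\mathbb E[f(X_0)f(X_0)^\top]\succeq\kappa_VI,\qquad \Sigma_1:=\frac h\delta\sum_{i<L}\gamma^i\mathbb E[\mathsf C(X_i)\mathsf C(X_i)^\top]\succeq\kappa_QI,
$$

with $\kappa_V,\kappa_Q>0$. There is $\tilde z_\phi\in\mathcal Z$, independent of $h,\sigma_e$, such that

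$$
\|f^\top\tilde\theta_\phi-V^\phi\|_{C^2_w}\le e_V,\qquad \max_{i<L}\mathbb E\|\mathsf C(X_i)^\top\tilde\omega_\phi-g^\phi(X_i)\|^2\le e_Q^2 .
$$

Assumption A.3 and convexity of $\Phi$ imply $\|V^\psi-V^\phi\|_{C^2_w}\le C\|\psi-\phi\|$ and $\|\nabla J\|\le C$.

### A.1 Stability, bias and sampling error

We use two transition estimates, Lemmas A.6 and A.7, which are proved in Section A.2. Fix a call to Algorithm 1. Let $P_h^a$ be the one-cell transition operator, and define

$$
\mathcal Dv(x,a)=\frac{\gamma P_h^av(x)-v(x)}h,\qquad \mathcal K_\psi g(x)=\int\mathsf k(y)\,g(x,\mu_\psi(x)+\tau R(x)y)\,dy,
$$

$$
\pi(g)=\frac h{1-\Gamma}\sum_{i<L}\gamma^i\mathbb Eg(X_i),\qquad \mathcal E_\psi(v)=\nu_0v+\pi(\mathcal K_\psi\mathcal Dv).
$$

Since $\|\mu_\psi-\mu_\phi\|\le R$ and $\tau\le1$, exploration covers the support of the kernel. Hence

$$
M_\psi:=\mathbb EZ_\psi=\begin{pmatrix}\pi(\mathcal K_\psi r)&\mathcal E_\psi(f)^\top\\ \pi(f\,\mathcal K_\psi r)&\pi(f\,\mathcal K_\psi\mathcal Df^\top)\end{pmatrix}.\tag{7}
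$$

Every action in these formulas is within $Csw(x)$ of $\mu_\phi(x)$ and has norm at most $C\sqrt{w(x)}$. Lemma A.7 gives $\pi(w^8)\le C$, which covers all powers of $w$ below.

Let $X_i^0$ be the window from the same $X_0$ without exploration. Summing the geometric law of the prefix gives

$$
\frac{1-\gamma}{1-\Gamma}\sum_{i<L}\gamma^i\mathbb Ev(X_i^0)=\rho_{\phi,h}v,\qquad \frac{\mathbb Ev(X_0)-\Gamma\,\mathbb Ev(X_L^0)}{1-\Gamma}=\nu_0v.\tag{8}
$$

**Lemma A.5 (Stability).** *If $\ell_0$ is small enough, then*

$$
\|M_\psi\|\le C,\qquad\|M_\psi-M_\phi\|\le C\ell,\qquad \operatorname{sym}(M_{\psi,22})\preceq-\tfrac14\kappa_VI,
$$

$$
|\mathcal E_\psi(v)-\mathcal E_\phi(v)|\le C\ell\|v\|_{C^2_w},\qquad|\mathcal E_\phi(v)|\le Cs^2\|v\|_{C^2_w}.\tag{9}
$$

*Proof.* Boundedness follows from Lemma A.6(a). Both bounds of order $\ell$ follow from Lemma A.6(b), the bound on $\nabla_ar$, and $\|\mu_\psi-\mu_\phi\|\le C\ell w$.

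The kernel and the exploration both have mean zero. Taylor's formula and Lemma A.6(b) therefore give

$$
|\mathcal K_\phi\mathcal Dv-\mathbb E_U\mathcal Dv(\cdot,\mu_\phi+RU)|\le Cs^2w^{5/2}\|v\|_{C^2_w}.
$$

The second term telescopes under $\pi$, so

$$
\mathcal E_\phi(v)=\nu_0v+\frac{\Gamma\,\mathbb Ev(X_L)-\mathbb Ev(X_0)}{1-\Gamma}+O(s^2\|v\|_{C^2_w}).
$$

Lemma A.7(b) and (8) complete the proof of (9).

For a unit vector $u$, put $v=u^\top f$ and $v_i=v(X_i)$. The same replacement gives

$$
-u^\top M_{\psi,22}u=\frac1{1-\Gamma}\sum_{i<L}\gamma^i\mathbb E[v_i(v_i-\gamma v_{i+1})]+O(s).
$$

Apply $v_i(v_i-\gamma v_{i+1})\ge\frac{1-\gamma}2v_i^2+\frac12(v_i^2-\gamma v_{i+1}^2)$ and telescope. The remaining coefficients of $\mathbb Ev_i^2$ have bounded absolute sum. Lemma A.7(b) thus lets us replace $X_i$ by $X_i^0$ at cost $O(s)$. By (8), the result is at least

$$
\tfrac12\rho_{\phi,h}(v^2)+\tfrac12\nu_0(v^2)-Cs\ge\kappa_V/4.\qquad\square
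$$

**Proof of Theorem 4.1.** We first bound the bias, and then the sampling error.

*Bias.* Since $q^\psi(x,\mu_\psi(x))=0$, the kernel moments and Lemma A.6(c,d) give

$$
\mathcal K_\psi(r+\mathcal DV^\psi)=\mathcal K_\psi q^\psi+O(hw^2),\qquad|\mathcal K_\psi q^\psi|\le C\sqrt w\,(\tau R)^3\le C\varepsilon s\,w^{7/2}.\tag{10}
$$

Put $\theta_\psi=\theta(M_\psi)$ and $u_\psi=f^\top\theta_\psi-V^\psi$. By (10), Lemma A.6(a) and $h\le\varepsilon\ell$,

$$
\|M_{\psi,21}+M_{\psi,22}\tilde\theta_\psi\|\le C(\varepsilon s+e_V).
$$

Lemma A.5 and the Lipschitz dependence of $V^\psi$ now imply

$$
\|\theta_\psi-\tilde\theta_\psi\|+\|u_\psi\|_{C^2_w}\le C(\varepsilon s+e_V),\qquad\|u_\psi-u_\phi\|_{C^2_w}\le C\ell.\tag{11}
$$

Substituting $f^\top\theta_\psi=V^\psi+u_\psi$ into (7) yields

$$
\mathsf J(M_\psi)-J(\psi)=\pi(\mathcal K_\psi q^\psi)+\mathcal E_\psi(u_\psi)+O(h).\tag{12}
$$

By (9)–(11), this is $O(s(\varepsilon+e_V))$. That proves the population version of (5). It also proves the population version of (6) when $s=\ell$.

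Otherwise $\tau=1$ and $s^2=\varepsilon$. Define $Bg(a)=\int\mathsf k(y)g(a+Ry)\,dy-g(a)$, so that $\mathcal K_\psi q^\psi=Bq^\psi(\mu_\psi)$. Taylor's formula and Lemma A.6(d) give

$$
\|\nabla_aBq^\psi\|\le C\sqrt w\,R^2,\qquad|B(q^\psi-q^\phi)|\le C\ell\sqrt w\,R^3 .
$$

The second bound uses $q^\psi-q^\phi=(\mathcal L^a-\beta)(V^\psi-V^\phi)$. Hence $|\pi(\mathcal K_\psi q^\psi-\mathcal K_\phi q^\phi)|\le C\ell\varepsilon$. Moreover,

$$
|\mathcal E_\psi(u_\psi)-\mathcal E_\phi(u_\phi)|\le C\ell\|u_\psi\|_{C^2_w}+Cs^2\|u_\psi-u_\phi\|_{C^2_w}\le C\ell(\varepsilon+e_V).
$$

Subtracting (12) at $\phi$ from (12) at $\psi$ proves the remaining case.

*Sampling error.* We have $\mathbb E[W_{\psi,i}^2\mid X_i]\le C\tau^{-d}$. When $\ell<s$, the facts $\tau=1$ and $R\ge C_\mu s\sqrt w$ also give $|W_{\psi,i}-W_{\phi,i}|\le C(\ell/s)\sqrt{w(X_i)}$. In both cases, Lemma A.7(c) yields

$$
\mathbb E\|Z_\phi\|^2\le C\tau^{-d},\qquad\mathbb E\|Z_\psi-Z_\phi\|^2\le C\tau^{-d}(\ell/s)^2 .
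$$

A group mean is within twice its standard deviation with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-\Lambda/8}$. Our choice of $n$ therefore gives, with the stated probability,

$$
\|\widehat M_\phi-M_\phi\|\le C\varepsilon s,\qquad\|(\widehat M_\psi-\widehat M_\phi)-(M_\psi-M_\phi)\|\le C\varepsilon\ell .
$$

For small $\ell_0$, all four matrices lie in a bounded convex set on which $\operatorname{sym}(M_{22})\preceq-\kappa_VI/8$. There, $\theta$ and $\mathsf J$ have bounded first and second derivatives. This proves (5). Integrating $\nabla\mathsf J$ along the two segments gives

$$
|\mathsf J(\widehat M_\psi)-\mathsf J(\widehat M_\phi)-\mathsf J(M_\psi)+\mathsf J(M_\phi)|\le C\varepsilon\ell+C\varepsilon s\|M_\psi-M_\phi\|\le C\varepsilon\ell,
$$

which proves (6). $\square$

### A.2 Transition estimates and their proofs

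Write $\bar w=1+\|x\|^2+\|a\|^2$. The first lemma collects estimates of the kind used in AdvG's Lemmas A.8, A.9 and B.10.

**Lemma A.6 (One cell).** *For $\|v\|_{C^2_w}\le1$ and $h\le1$:*

*(a) $|\mathcal Dv|\le C\bar w$ and $\mathbb E_x^a|\gamma v(X_h)-v(x)|^2\le Ch\bar w^2$.*

*(b) $\|\partial_a\mathcal Dv\|+\|\partial_a^2\mathcal Dv\|\le C\sqrt{\bar w}$.*

*(c) $|\mathcal Dv-(\mathcal L^a-\beta)v|\le Ch\bar w^2\|v\|_{C^4_w}$.*

*(d) $\|\partial_a^3\mathcal L^av\|\le C\sqrt{\bar w}$.*

*Proof.* Part (a) follows from Itô's formula and isometry, because $|\mathcal L^av|+\|\sigma^\top\nabla v\|\le C\bar w$.

For (b), the processes $\partial_aX_t$ and $\partial_a^2X_t$ start at zero. They solve linear variational equations with bounded coefficients and with forcing bounded in every $L^p$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give, for $j=1,2$,

$$
\|\partial_a^jX_h\|_{L^p}\le C_p\sqrt h,\qquad\|\mathbb E\,\partial_a^jX_h\|\le Ch,\qquad\|X_h-x\|_{L^2}\le C\sqrt{h\bar w}.
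$$

Adding and subtracting $\nabla v(x)$ bounds $\mathbb E[\nabla v(X_h)^\top\partial_a^jX_h]$ by $Ch\sqrt{\bar w}$. The additional term in the second derivative is $\mathbb E\,\nabla^2v(X_h)[\partial_aX_h,\partial_aX_h]=O(h)$.

For (c), apply Dynkin's formula twice and use $|(\mathcal L^a-\beta)^2v|\le C\bar w^2\|v\|_{C^4_w}$. For (d), use $\|\partial_a^3b\|\le C$ and $\|\partial_a^3(\sigma\sigma^\top)\|\le C\sqrt{\bar w}$. $\square$

**Lemma A.7 (One window).**

*(a) In both kinds of window, $\max_i\mathbb Ew(X_i)^8\le C$.*

*(b) In Algorithm 1, for $\|v\|_{C^2_w}\le1$ and $i\le L$,*
$$|\mathbb Ev(X_i)-\mathbb Ev(X_i^0)|\le Cs^2,\qquad|\mathbb Ev(X_i)^2-\mathbb Ev(X_i^0)^2|\le Cs .$$

*(c) In both kinds of window, if $\xi_i$ is known once $A_i$ is drawn, then*
$$\mathbb E\Big\|\sum_{i<L}\gamma^i\xi_iY_i^\top\Big\|^2\le C\max_i\mathbb E[\|\xi_i\|^2\bar w(X_i,A_i)^2].$$

*Proof.* Conditional on $X_0=x$, linear growth, BDG and Gronwall give $\sup_{t\le\delta}\|X_t\|_{L^p}\le C_p\sqrt{w(x)}$ for every $p$. Assumption A.1 then gives (a).

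For (b), drive three windows from $x$ by the same Brownian motion, using perturbations $U_i$, $-U_i$ and $0$. Denote their state–action processes by $y^+,y^-,y^0$. Since $R\le Csw$, BDG and Gronwall give

$$
\sup_{t\le\delta}\|y_t^\pm-y_t^0\|_{L^p}\le C_psw(x).
$$

This proves the bound for $v^2$.

Write $\diamond y=y^++y^--2y^0$. For $c=b,\sigma,\mu_\phi$, Taylor's formula gives

$$
\|\diamond c(y)\|\le C\|\diamond y\|+C\textstyle\sum_\pm\|y^\pm-y^0\|^2,
$$

where only the state component is involved for $\mu_\phi$. In cell $i$,

$$
\diamond A=\diamond\mu_\phi(X_i)+\{R(X_i^+)-R(X_i^-)\}U_i,
$$

and $\|\nabla R\|\le Cs\sqrt w$ almost everywhere. Another application of BDG and Gronwall gives $\sup_t\|\diamond X_t\|_{L^2}\le Cs^2w(x)^2$. Thus $|\mathbb E\diamond v(X_i)|\le Cs^2\,\mathbb Ew(X_0)^{5/2}$. The processes $X^+$ and $X^-$ have the same law, which proves (b).

For (c), split $Y_i$ into its conditional mean given the history and $A_i$, and a martingale difference. By Lemma A.6(a), the mean is $O(h\bar w)$ and the conditional variance is $O(h\bar w^2)$. Use Cauchy–Schwarz for the means, orthogonality for the differences, and $Lh=\delta$. $\square$

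## B Joint Actor and Critic Convergence

### B.1 From local models to stationarity and critic accuracy

Define the best available slope at radius $\ell$ by

$$
\mathcal S_\ell(\phi)=\ell^{-1}\max\{J(\psi)-J(\phi):\psi\in\Phi,\ \|\psi-\phi\|\le\ell\}.
$$

**Lemma B.1 (One stage).** *Suppose (6) holds at all net points of a stage with $m$ steps of radius $\ell$. Then its output $\phi'$ satisfies*
$$\mathcal S_\ell(\phi')\le\mathcal S_{m\ell}(\phi_0)+C(\varepsilon+e_V).$$

*Proof.* Put $e=C(\varepsilon+e_V)$. By (6), the net spacing and Lipschitz continuity of $J$,

$$
\ell\mathcal S_\ell(\phi_k)-\ell e\le\hat G_k\le J(\phi_{k+1})-J(\phi_k)+\ell e .
$$

Since $\|\phi_m-\phi_0\|\le m\ell$, summation gives $\min_k\hat G_k\le\ell\mathcal S_{m\ell}(\phi_0)+\ell e$. Apply the left inequality at the minimizing index. $\square$

**Lemma B.2.** *For every $\ell>0$, $\|\mathcal G_\lambda(\phi)\|\le\mathcal S_\ell(\phi)+(L_J/2+1/\lambda)\ell$.*

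*Proof.* Write $G=\mathcal G_\lambda(\phi)$. The claim is immediate if $\lambda\|G\|\le\ell$. Otherwise $\psi=\phi+\ell G/\|G\|$ belongs to $\Phi$. The projection inequality gives $\langle\nabla J(\phi),G\rangle\ge\|G\|^2$. Hence $J(\psi)-J(\phi)\ge\ell\|G\|-L_J\ell^2/2$. $\square$

**Lemma B.3 (Final critic).** *For small $\varepsilon$, conditionally on $\hat\phi=\phi$ and with probability at least $1-Ce^{-\Lambda/8}$,*
$$\|\hat z-\tilde z_\phi\|\le C(\varepsilon+e_V+e_Q).$$

*Proof.* Let $\Sigma_2$ be the mean of the matrix used in $\widehat\Sigma_2$. Lemma A.7 bounds the second moments of both sampled matrices by $C/\varepsilon$. Hence $\|\widehat\Sigma_j-\Sigma_j\|\le C\varepsilon$ with the required probability. Centering of $U_i$ and the action-derivative bounds on $r$ and $\mathcal Df$ give $\|\Sigma_2\|\le C$.

Put $\tilde v=f^\top\tilde\theta_\phi-V^\phi$. The conditional mean of $h^{-1}Y_i^\top\binom1{\tilde\theta_\phi}$ is $q^\phi+\mathcal D\tilde v+O(h\bar w^2)$. For $U\sim N(0,\varepsilon I)$, Taylor's formula, symmetry and Lemma A.6 give

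$$
\varepsilon^{-1}\mathbb E[Uq^\phi(x,\mu_\phi+U)]=g^\phi(x)+O(\varepsilon\sqrt w),\qquad\varepsilon^{-1}\mathbb E[U\mathcal D\tilde v(x,\mu_\phi+U)]=O(e_V\sqrt w).
$$

The discretization term contributes $O(h/\sqrt\varepsilon)=O(\varepsilon)$. By Assumption A.4 and Cauchy–Schwarz,

$$
\Sigma_2\binom1{\tilde\theta_\phi}=\Sigma_1\tilde\omega_\phi+O(\varepsilon+e_V+e_Q).
$$

Now use $\Sigma_1\succeq\kappa_QI$, (5) and nonexpansiveness of projection. $\square$

### B.2 Physical-time rates

**Proof of Theorem 4.2.** The total number of net points over all calls is at most $\varepsilon^{-C}$. Each call uses fresh data. Taking $\Lambda$ to be a large multiple of $\log(1/\varepsilon)$ makes all the preceding estimates hold with probability at least $1-\varepsilon^2$.

On this event, (5) shows that the global start has return within $C(\Delta+e_V)$ of $\max_\Phi J$. Both schedules satisfy $m_1\ell_1\ge\ell_0\Delta/\varepsilon\ge\ell_0$. The start therefore has $\mathcal S_{m_1\ell_1}\le C(\varepsilon+e_V)$.

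For $j\ge2$ we have $m_j\ell_j=\ell_{j-1}$, and $\ell_S\le\varepsilon$. Lemmas B.1 and B.2 give $\|\mathcal G_\lambda(\hat\phi)\|\le CS(\varepsilon+e_V)$. Both errors in (2) are bounded on the exceptional event. Consequently,

$$
\mathbb E\|\mathcal G_\lambda(\hat\phi)\|^2\le CS^2(\varepsilon+e_V)^2,\qquad\mathbb E\|\hat z-\tilde z_{\hat\phi}\|^2\le C(\varepsilon+e_V+e_Q)^2.\tag{13}
$$

The number of trajectories is deterministic, and each has bounded expected duration, including its prefix. By (3), a call uses $\Lambda\lceil\varepsilon^{-3}(s^2/\varepsilon)^{d/3-1}\rceil$ trajectories.

For $d\ge5$, the global start costs $C\Lambda\Delta^{-2-d/3}$. Every later call has $s=\sqrt\varepsilon$, and $m_2\le m_1$. The stages and final critic thus cost $C\Lambda\Delta\varepsilon^{-9/2}$. By (4), the total is $C\Lambda\varepsilon^{-2/\alpha}$. Taking $\varepsilon^2=C'(\log T/T)^\alpha$ proves (i).

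For $d\le4$, every call costs at most $C\Lambda\varepsilon^{-2/\alpha}$, so the total is $CSm\Lambda\varepsilon^{-2/\alpha}$. For (ii), take $S=\lceil\log_2(1/\varepsilon)\rceil$, which gives $m=2$, and take $\varepsilon^2=C'(\log^2T/T)^\alpha$. For (iii), keep $S$ fixed. The cost is then $C_S\Lambda\varepsilon^{-2/\alpha-1/S}$. This is at most $T$ for $\varepsilon^2=T^{-\alpha+\eta}$, $\eta<\alpha$, once $S$ and then $T$ are large enough. Substitute these choices into (13). $\square$

## C Minimax Lower Bounds

### C.1 A diffusion family with exact critic features

Let $\mu_1,\dots,\mu_p$ be known maps into $\mathbb R^d$ with bounded $C^1$ norms in $\phi$. Let $F_1,\dots,F_p$ be unknown scalar functions with bounded $C^3(\mathbb R^d)$ norms. We call $(F_i,\mu_i)$ a *component*.

Choose a smooth $\zeta$ supported in $[-\frac14,\frac14]$ with $\zeta(0)=1$. Choose a smooth $\bar\zeta$ equal to one on that interval and supported in $[-\frac12,\frac12]$. The state is $(I,X)\in\mathbb R^2$, the reward is $X$, and

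$$
dI=0,\qquad dX=\Big\{-X+\sum_i\zeta(I-i)F_i(A)\Big\}dt+dW,\qquad\mu_\phi(I,X)=\sum_i\bar\zeta(I-i)\mu_i(\phi).
$$

At a reset, $X=0$ and $I$ is uniform on $\{1,\dots,p\}$. Solving the value equation gives

$$
V^\phi=\frac X{\beta+1}+\frac{\sum_i\zeta(I-i)F_i(\mu_i(\phi))}{\beta(\beta+1)},\qquad J(\phi)=\frac{\sum_iF_i(\mu_i(\phi))}{p\beta(\beta+1)}.
$$

**Lemma C.1.** *The models above with a common Lipschitz bound on $\nabla J$ form a fixed exact-feature class. They also satisfy AdvG's margin and policy-dependence conditions.*

*Proof.* We have $g^\phi=\sum_i\zeta(I-i)\nabla F_i(\mu_i(\phi))/(\beta+1)$. Thus $f=(X,(\zeta(I-i))_i)$ and $\mathsf C=(\zeta(I-i)I_d)_i$ are exact, with bounded coefficients. A large ball $\mathcal Z$ provides the margin. Assumptions A.1–A.3 follow from the formulas and from boundedness of the forcing in the Ornstein–Uhlenbeck equation.

Slope coverage follows from $\mathbb E\,\mathsf C\mathsf C^\top=I_{pd}/p$. Under $\rho_{\phi,h}$, the conditional mean $\mathbb E[X\mid I]$ is bounded, and

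$$
\operatorname{Var}(X\mid I)\ge\tfrac12\mathbb E(1-e^{-2Gh})\to\frac1{\beta+2}.
$$

Hence $\mathbb E(\theta_0X+\theta_I)^2\ge c\theta_0^2+\mathbb E(\theta_0\mathbb E[X\mid I]+\theta_I)^2\ge c'\|\theta\|^2$.

Policy dependence requires the coefficients of AdvG's mean critic equation to be Lipschitz in $\phi$. Given $I=i$, the state is Gaussian noise plus a linear combination of responses $F_i(\mu_i(\phi)+U)$ with bounded total weight. This proves the condition for the value entries. For the slope entries, also use $\sigma_e^{-2}\mathbb E[UF_i(a+U)]=\mathbb E\nabla F_i(a+U)$. $\square$

For an adaptive learner with finite expected duration under both models, Girsanov's theorem gives

$$
\mathrm{KL}(P_F\|P_{F'})\le\tfrac12\,\mathbb E_F\!\int|F_I(A_t)-F'_I(A_t)|^2dt,\tag{14}
$$

where the integral covers all episodes. This is AdvG's Lemma D.9, with the additional observation $I$, whose reset law is common to both models.

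Call a point *$e$-stationary* if every feasible unit directional derivative is at most $e$. The projection inequality and smoothness show that

$$
\phi+\lambda\mathcal G_\lambda(\phi)\ \text{ is }\ (1+\lambda L_J)\|\mathcal G_\lambda(\phi)\|\text{-stationary for }J.\tag{15}
$$

Fix a smooth $\Psi$ supported in the open unit ball of $\mathbb R^d$, with $\Psi(a)=a_1$ for $\|a\|\le1/2$.

**Proof of Theorem 5.1 for $d\le3$.** Take $p=1$, $\Phi=[-\frac14,\frac14]$, $\mu_1(\phi)=\phi e_1$, and $F_\pm=-\Psi^2\pm r^3\Psi(\cdot/r)$. For small $r>0$, both returns are uniformly strongly concave, with maximizers $\pm r^2/2$. By (15), an output with $\|\mathcal G_\lambda\|\le cr^2$ identifies the sign. By (14), the divergence is at most $CTr^6$. For $r=c'T^{-1/6}$, Pinsker's inequality forces an error probability of at least $1/4$ in one model. The risk is therefore at least $c''T^{-2/3}$. $\square$

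### C.2 A nested objective

Now let $d\ge4$. Fix a depth $D\ge23/\kappa$. Constants may depend on $d$ and $D$, and the integer $m$ is sufficiently large.

**Scales.** Put $B=2^m$ and $N=B^d$. Define $\varepsilon$ and $\Delta=\varepsilon^\kappa$ by

$$
\Delta=N^{10}(N\log N)^D\varepsilon^{3/2}.
$$

Then $N^{2D/3}\le1/\varepsilon\le N^{2D+22}$ and $\Delta\le N^{-15}$. For $1\le j\le D+1$, set

$$
g_j=\Delta(N\log N)^{1-j},\quad r_j=2(Ng_j)^{1/3},\quad\ell_j=\min\Big\{\frac{g_j}{N^3\varepsilon},\frac1{NB^j}\Big\},\quad\rho_j=\frac{r_j}{\ell_j}.
$$

The inequalities $N^{10}\varepsilon^{3/2}\le g_j\le N^{-14-j}$ and $B^3\le N$ give $\rho_j\le2N^{-10/3}$. Thus

$$
\rho_j\le N^{-3},\qquad B\le\ell_j/\ell_{j+1}\le N\log N.\tag{16}
$$

For $j\le D$, let $n_j=N^{q_j}$ be the largest power of $N$ with $n_j\rho_j\le N^{-3}$. Since $n_j\le1/r_j\le\varepsilon^{-1/2}$, we have $0\le q_j\le q:=D+11$. Put $n_{D+1}=1$.

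**Hidden data.** A node at level $j$ is a string $\mathbf k\in\{1,\dots,N-1\}^{j-1}$. The empty string is the root, and nodes at level $D+1$ are leaves. Give each node an independent uniform *secret*

$$
\xi_{\mathbf k}\in\{0,1/N,\dots,(N-1)/N\}^{d\times q}.
$$

Let $\mathrm{st}$ be a fixed smooth function with bounded derivatives that equals $i$ on $[i-\frac14,i+\frac14]$ for each integer $i$. Define

$$
E_j(y)_c=4\rho_j\sum_{0\le i<q_j}N^i\,\mathrm{st}(Ny_{c,i}),\qquad 1\le c\le d .
$$

Then $\|\nabla E_j\|\le CN^{-3}$ and $\|\nabla^2E_j\|\le CN^{-2}$. Applied to a secret, $E_j$ is uniform on $n_j^d$ points.

A node $\mathbf k$ at level $j\le D$ has *keys*

$$
a_0=0,\qquad a_k=a_{k-1}+E_j(\xi_{\mathbf kk})\quad(1\le k<N),
$$

where $\mathbf kk$ is its $k$th child. They lie in $\mathbb L_j=4\rho_j\{0,\dots,Nn_j-1\}^d\subset[0,4N^{-2}]^d$. Each child's secret specifies the step from one key to the next.

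**Coordinates.** Block $j\le D$ has a clock $t\in[0,N-1]$, two registers $v_0,v_1\in[-1,1]^d$, and an output $y\in[0,1]^{d\times q}$. Write $v_k=v_{k\bmod2}$. Block $D+1$ has only an output.

These are *normalized* coordinates. Multiplying block $j$ by $\ell_j$ gives the *actor* coordinates. They range over a box $\Phi_m$ in a fixed cube, whose dimension depends only on $d$ and $D$.

**Objective.** Choose smooth $[0,1]$-valued functions with uniformly bounded derivatives as follows.

- The $c_k$, $0\le k<N$, sum to one on $[0,N-1]$. Each equals one on $[k-\frac14,k+\frac14]$ and is supported in $[k-\frac34,k+\frac34]$.
- For $1\le k<N$, $b_k$ equals one on $[k-\frac34,k-\frac14]$ and is supported in $(k-\frac78,k-\frac18)$.
- The function $b_0$ is supported in $(-\frac18,\frac18)$, with $b_0(0)=1$.

Let $\chi(v)=\exp(1-1/(1-\|v\|^2))$ on the open unit ball, and zero elsewhere. At level $j$, put

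$$
\chi_k=\chi\Big(\frac{v_k-a_k}{\rho_j}\Big),\qquad\mathsf n(v)=\sqrt{\|v\|^2+\rho_j^2N^{-4}},\qquad Q_{\mathbf k}(y)=\frac{2\langle y,\xi_{\mathbf k}\rangle-\|y\|^2}N .
$$

For a leaf, set $H_{\mathbf k}=g_{D+1}Q_{\mathbf k}(y)$. For $j\le D$, let $y'$ be the output of block $j+1$ and define

$$
\begin{aligned}
H_{\mathbf k}={}&g_j\Big[-t+\sum_{k\ge0}c_k(t)\{2t+2+\mathbf 1_{k=N-1}Q_{\mathbf k}(y)\}\chi_k\Big]\\
&-\frac{g_j}N\Big[b_0(t)\mathsf n(v_0)+\sum_{k\ge1}b_k(t)\,\mathsf n(v_k-v_{k-1}-E_j(y'))\Big]+\sum_{k\ge1}b_k(t)H_{\mathbf kk}.
\end{aligned}\tag{17}
$$

Induction gives $|H_{\mathbf k}|\le5Ng_j$. Let $H$ be the root function. The clock is pushed forward when the current register is at its key, and backward when it is far away.

**Lemma C.2 (Stationarity reveals the root secret).** *At every $\varepsilon$-stationary point of $H$ in actor coordinates, the normalized first output is within $1/(6N)$ of the root secret.*

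*Proof.* Work in normalized coordinates. For a node $\mathbf k$ at level $j$, call a point *settled* if two conditions hold:

- Feasible unit derivatives of $H_{\mathbf k}$ in the output of block $j$ are at most $g_j/(4N^2)$.
- Those in any other clock, register or output of a block $i\ge j$ are at most $g_i/N^3$.

The point in the lemma is settled for the root, because $\varepsilon\ell_i\le g_i/N^3$. We prove by induction from the leaves that settled points satisfy $\|y-\xi_{\mathbf k}\|\le1/(6N)$. For a leaf, the derivative toward $\xi_{\mathbf k}$ is $2g_{D+1}\|y-\xi_{\mathbf k}\|/N$, which proves the claim. Now let $j\le D$.

*Step 1: consecutive keys agree.* Suppose $t\in[k-\frac34,k-\frac14]$, so that $b_k=1$. The derivatives of $H_{\mathbf k}$ and $H_{\mathbf kk}$ in deeper blocks then agree, except in $y'$. There they differ by at most $Cg_jN^{-4}=o(g_{j+1}N^{-2})$. The point is therefore settled for the child. By induction and the plateaus of $\mathrm{st}$,

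$$
E_j(y')=a_k-a_{k-1}.
$$

Put $u=v_{k-1}-a_{k-1}$ and $u'=v_k-a_k$. We claim that

$$
|\chi_k-\chi_{k-1}|\le CN^{-2}.\tag{18}
$$

If both norms are at least $\rho_j$, both values vanish. Otherwise suppose $\|u\|\le\|u'\|$ and $\|u\|<\rho_j$; the other case is symmetric. Moving $v_k$ toward $a_k+u$ is feasible. It does not decrease $\chi_k$ to first order, since $\langle u',u-u'\rangle\le0$, and the coefficient of $\chi_k$ is nonnegative. If $\|u-u'\|\ge\rho_jN^{-2}$, the term $-g_j\mathsf n(u'-u)/N$ increases at rate at least $g_j/(2N)$. This is impossible at a settled point, which proves (18).

*Step 2: the current register is near its key or far from it.* For arbitrary $t$, choose $k$ with $c_k(t)\ge1/2$. If $\chi_k\in[\frac14,\frac34]$, then $v_k$ is interior. The gradient of its key term has norm at least $cg_j/\rho_j$, while the other terms contribute at most $g_j/N$. Hence $\chi_k\notin[\frac14,\frac34]$.

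*Step 3: the clock is at its end.* On the intervals of Step 1, we have (18) and $c'_{k-1}=-c'_k$. Outside them, only one $c_k$ is nonzero, and it is constant. The child term contributes at most $CNg_{j+1}=Cg_j/\log N$ to the clock derivative. Thus, with $k$ from Step 2,

$$
\partial_tH_{\mathbf k}=g_j\{-1+2\chi_k+O(1/\log N)\}.
$$

This has magnitude at least $g_j/4$. So either $t=0$ and $\chi_0<1/4$, or $t=N-1$ and $\chi_{N-1}>3/4$.

In the first case, moving $v_0$ toward zero increases $H_{\mathbf k}$ at rate at least $g_j/(2N)$, a contradiction. In the second, the derivative of $H_{\mathbf k}$ in $y$ toward $\xi_{\mathbf k}$ is at least $3g_j\|y-\xi_{\mathbf k}\|/(2N)$. This completes the induction. $\square$

### C.3 Encoding the objective in $d$ action coordinates

A *slot* at level $j\le D$ is a triple $z=(\mathbf k,k,a)$ with $0\le k<N$ and $a\in\mathbb L_j$. It is *occupied* if $a$ is the $k$th key of $\mathbf k$. A leaf has one occupied slot, $(\mathbf k,0,0)$.

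**Lemma C.3.** *On $\Phi_m$, we can write $H=\sum_{i\le p}F_i\circ\mu_i^m$. The number $p$ depends only on $d,D$, and the smooth maps $\mu_i^m$ do not depend on the secrets. The $F_i$ are supported in a fixed ball, and globally*

$$
\|F_i\|_{C^3}+\|\mu_i^m\|_{C^1}+\|\nabla F_i\|_\infty\|\nabla^2\mu_i^m\|_\infty\le C.\tag{19}
$$

*Each unknown $F_i$ belongs to one level $j$ and, up to sign, has the form*

$$
F(a)=\sum_z\vartheta_z\,r_j^3\,\Psi\big((a-\mathsf a_z)/r_j\big),\qquad0\le\vartheta_z\le1.\tag{20}
$$

*The open balls $B(\mathsf a_z,r_j)$ are known and disjoint within a level. Unoccupied slots have coefficient zero. Coefficients of occupied slots are known, except that a node's last slot stores entries of its secret.*

*Proof.* First extend the formulas beyond the box. Replace each normalized coordinate by a smooth function that is the identity on its range, stays within distance one of that range, and has bounded first and second derivatives.

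Expand (17). Let $K$ collect all terms other than the key terms and the leaves' linear terms. It does not depend on the secrets. At most one node per level is active at any point. By (16) and the derivative bounds on $E_j$, the level-$j$ part of $K$ has its first two actor derivatives bounded by $CNg_j/r_j^2\le C$. Also $|K|\le CN\Delta\le1/2$. Hence $(\Psi,Ke_1)$ is a component representing $K$.

Group the remaining terms by level, by the parity of $k$, and by the entry of the secret they multiply, if any. Each group is $\sum_z\vartheta_zP_z$, with coefficients as stated. For $j\le D$,

$$
P_z=g_j\prod_{i<j}b_{k_i}(t_i)\;c_k(t)\,\chi\Big(\frac{v_k-a}{\rho_j}\Big)\,\Theta,
$$

where $t_i$ is the clock of block $i$. The factor $\Theta$ is either $2t+2-\mathbf 1_{k=N-1}\|y\|^2/N$ or one of the $2y_{c,i}/N$. For leaves, omit $c_k\chi$ and use only the latter factors. Within a group, the $P_z$ are known and have disjoint supports. Their sum $P$ satisfies $|P|\le r_j^3/2$ and $\|\nabla^iP\|\le Cr_j^{3-i}$ for $i=1,2$.

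Fix a bijection $o:\{0,\dots,N-1\}\to\{0,\dots,B-1\}^d$. Writing $k_j=k$, assign the addresses

$$
\mathsf a_z=2r_j\Big(\frac a{4\rho_j}+Nn_j\sum_{i\le j}B^{j-i}o(k_i)\Big).
$$

They are distinct points of $2r_j\mathbb Z^d$. They are bounded, since $r_jn_j\le N^{-3}\ell_j$ and $\ell_jB^j\le1$.

We next construct a known map $\mathsf a$ that equals $\mathsf a_z$ on the support of each $P_z$ in the group. Replace $a/(4\rho_j)$ by $\mathrm{st}(v_k/(4\rho_j))$, coordinatewise. Replace $o(k_i)$ by a smooth function of $t_i$ that has this value on the relevant support. The relevant supports are separated by at least $1/4$, so its first two derivatives can be taken to be $O(B)$. For leaves, $a$ and $k_j$ remain zero.

By (16), the derivative of $\mathsf a$ in the $i$th actor clock is at most

$$
Cr_jNn_jB^{j-i+1}/\ell_i\le C.
$$

It follows that $\|\mathsf a\|_{C^1}\le C$ and $\|\nabla^2\mathsf a\|\le C/r_j$. With $F$ as in (20),

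$$
F(\mathsf a+r_j^{-2}Pe_1)-F(\mathsf a)=\sum_z\vartheta_zP_z .
$$

Indeed, both sides vanish off the supports, and on each support $\Psi$ is evaluated in its linear region. This gives two components per group. Finally, $\|\nabla^iF\|_\infty\le Cr_j^{3-i}$ for $i\le3$, which proves (19). $\square$

**One actor for all budgets.** We now remove the dependence of the known data on $m$. Choose smooth functions $\omega_m$ supported within $m^{-2}/8$ of $1/m$, with $\omega_m(1/m)=1$ and $|\omega_m^{(i)}|\le Cm^{2i}$ for $i\le2$. For a large fixed $m_0$, define

$$
\Phi=\overline{\operatorname{conv}}\bigcup_{m\ge m_0}\{(m^{-1},m^{-2})\}\times\Phi_m,\qquad\bar\mu_i(u,u',x)=ue_1+\sum_{m\ge m_0}m^{-5}\omega_m(u)\mu_i^m(x).
$$

The series converges in $C^1$. A model of index $m$ uses

$$
\bar F_i(a)=m^{-15}F_i\big(m^5(a-e_1/m)\big)
$$

and two additional components, $(2\Psi/m,\,ue_1)$ and $(-\Psi,\,u'e_1)$. On $\Phi$, these two contribute $2u/m-u'$. Let $\bar H$ be the sum over all components.

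The intervals of radius $m^{-2}/4$ about the points $1/m$ are disjoint, and $\bar F_i$ is supported within $Cm^{-5}$ of $e_1/m$. Thus only the $m$th summand of $\bar\mu_i$ affects $\bar F_i\circ\bar\mu_i$. By (19), this composition has gradient $O(m^{-10})$ and bounded Hessian. Lemma C.1 therefore places all these models in one fixed class $\mathfrak M$.

On the $m'$th box, the linear term equals $m^{-2}-(1/m-1/m')^2$. Every point of $\Phi$ outside the $m$th box has the form $(1-t)P+tP'$ with $t>0$. Here $P$ lies in that box, and $P'$ lies in the closed convex hull of the others. The direction $P-P'$ is feasible, and its unit derivative is at least $cm^{-4}-Cm^{-10}$.

Consequently, every $m^{-15}\varepsilon$-stationary point of $\bar H$ lies on the $m$th box. There $\bar H=m^{-2}+m^{-15}H$, so Lemma C.2 applies. Also $\varepsilon/\ell_1=o(1/N)$, since $\ell_1\ge N^3r_1\ge N^3\sqrt\varepsilon$. Together with (15), this proves:

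$$
\text{If }\|\mathcal G_\lambda(\hat\phi)\|\le cm^{-15}\varepsilon,\text{ rounding the first output of }\hat\phi\text{ recovers the root secret.}\tag{21}
$$

### C.4 Information and the minimax conclusion

**Lemma C.4.** *There is $c>0$ such that, if*

$$
T\le c\min_{1\le j\le D+1}N^{j-1}n_j^d\,r_j^{-6},\tag{22}
$$

*no learner recovers the root secret with probability greater than $1/2$, averaged over the secrets.*

*Proof.* Say that the learner *visits* a slot when $I$ selects a component of its level and the action lies in its rescaled ball. Visits to different slots of one level are disjoint.

*Choosing a branch.* Draw a uniform root-to-leaf branch $\mathbf k_1^*,\dots,\mathbf k_{D+1}^*$, independently of everything else. The expected time spent visiting slots of $\mathbf k_j^*$ is at most $T/(N-1)^{j-1}$. Set

$$
T_j=20(D+1)T/(N-1)^{j-1}.
$$

By Markov's inequality, there is a fixed branch for which the probability of reaching any of these time limits is at most $1/20$. Fix this branch, and stop the learner when a limit is reached. Also impose deterministic limits on total time and on the number of episodes, large enough to add at most $1/20$ to the stopping probability. Inequality (14) then applies to the stopped learner under any bounded responses.

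*Erasing the branch.* Write $\mathbf k_{i+1}^*=\mathbf k_i^*k_i^*$. For $i\le D$, erasing level $i$ means setting to zero all coefficients in slots $(\mathbf k_i^*,k,a)$ with $k\ge k_i^*$. Erasing level $D+1$ means doing so for the leaf's slot. Let $\mathsf M_j$ be the model with levels $j,\dots,D+1$ erased. Then $\mathsf M_{D+2}$ is the original model.

A secret enters the responses only through its node's last slot and the positions of its parent's subsequent keys. Therefore, for $j\le D$, $\mathsf M_j$ does not depend on $\xi_{\mathbf k_{j+1}^*}$. Likewise, $\mathsf M_1$ does not depend on the root secret.

The responses in $\mathsf M_j$ and $\mathsf M_{j+1}$ differ by at most $Cr_j^6$ in square, and only on the occupied slots erased at level $j$. For $j\le D$, condition on all secrets except $\xi_{\mathbf k_{j+1}^*}$. Each slot with $k\ge k_j^*$ is then occupied with probability at most $n_j^{-d}$, independently of the observations under $\mathsf M_j$. Hence (14) gives

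$$
\mathbb E_\xi\,\mathrm{KL}(\mathsf M_j\|\mathsf M_{j+1})\le Cr_j^6n_j^{-d}T_j .
$$

This also holds for the leaf, since $n_{D+1}=1$.

Under $\mathsf M_1$, a guess of the root secret succeeds with probability at most $N^{-dq}$. Pinsker's and Jensen's inequalities now bound the original success probability by

$$
\frac1{10}+N^{-dq}+\sum_{j=1}^{D+1}\sqrt{Cr_j^6n_j^{-d}T_j}.
$$

This is at most $1/2$ when the constant in (22) is small. $\square$

**Proof of Theorem 5.1 for $d\ge4$.** Let $\gtrsim$ hide a power of $N$ whose exponent depends only on $d$. For $j\le D$, maximality of $n_j$ gives $n_j\ge N^{-4}\ell_j/r_j$. The $j$th term in (22) is thus

$$
\gtrsim N^j\ell_j^d\,g_j^{-2-d/3}.
$$

If $\ell_j=1/(NB^j)$, this is $\gtrsim\Delta^{-2-d/3}=\varepsilon^{-2/\alpha}$, by (4).

Otherwise $\ell_j=g_j/(N^3\varepsilon)$. Since $N^j\ge\Delta/g_j$, the term is $\gtrsim\Delta\varepsilon^{-d}g_j^{2d/3-3}$. For $d=4$, use $g_j\le\Delta=\varepsilon$ to bound this below by $\varepsilon^{-10/3}$. For $d\ge5$, use $g_j\ge\varepsilon^{3/2}$ to bound it below by $\Delta\varepsilon^{-9/2}$. Both bounds equal $\varepsilon^{-2/\alpha}$.

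The leaf term is $\gtrsim\Delta g_{D+1}^{-3}\gtrsim\Delta\varepsilon^{-9/2}\ge\varepsilon^{-2/\alpha}$.

Since $N\le\varepsilon^{-3/(2D)}$, condition (22) holds whenever

$$
T\le\varepsilon^{-2/\alpha+C_d/D},
$$

with $C_d$ independent of $D$. Take $D$ large and, given a large $T$, choose the least $m$ satisfying this inequality. Consecutive values of $m$ change $\varepsilon$ by a bounded factor. Hence $\varepsilon\ge cT^{-1/(2/\alpha-C_d/D)}$ and $m=O(\log T)$.

By Lemma C.4 and (21), every learner has a model in $\mathfrak M$ for which

$$
\mathbb E\|\mathcal G_\lambda(\hat\phi)\|^2\ge c\,m^{-30}\varepsilon^2 .
$$

If $D$ is large enough in terms of $d$ and $\eta$, this is at least $T^{-\alpha-\eta}$ for all large $T$. $\square$

## D Related Work and Methodological Connections

### D.1 Value and policy learning in continuous time

AdvG is the closest work. We take from it the assumptions, the physical-time budget, cell pairing, the final slope equation and the Ornstein–Uhlenbeck comparison family. Its $T^{-2/3}$ results concern a fixed policy or require gradient dominance. Our Theorem 4.2 reaches that exponent for general nonconcave returns when $d\le3$.

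Other recent guarantees address different criteria. Hernandez et al. (2026) bound policy-gradient convergence in terms of critic and score-regression errors. Mou (2026) and Yao et al. (2026) analyze off-policy fitted methods with action-independent elliptic noise.

### D.2 Off-policy estimation

Kernel weighting of continuous actions, with rates governed by the action dimension, appears in Kallus & Zhou (2018). Kallus & Uehara (2020) combine it with doubly robust residual corrections. Our local model also uses least-squares temporal differences (Bradtke & Barto, 1996) and the median of means (Nemirovsky & Yudin, 1983). The additional estimate here is (6), which holds uniformly as the mesh shrinks and allows inexact features.

### D.3 Minimax properties of stationary-point search

Global search followed by local descent goes back to Vavasis (1993). Confining a stationary point to shrinking regions is the trapping idea of Bubeck & Mikulincer (2020). Hollender & Zampetakis (2025) and Zhou et al. (2026) develop it further, and Lemma B.1 is a variant of it.

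Lower bounds based on hidden paths go back to Aldous (1983) and Vavasis (1993). Ou et al. (2026) use nested paths to obtain sharp fixed-dimensional bounds for exact oracles. These optimization results count queries to the objective, and their exponents depend on the dimension of the optimization variable. Here that dimension is arbitrary, and the learner observes noisy responses to $d$-dimensional actions. This leads to the exponents in (1) and requires the encoding in Section C.3.
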